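# The Computational Price of Bandit Feedback in Smoothed Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Against a smoothed, realizable adversary, $K$-class linear classifiers can be learned online in polynomial time, with regret logarithmic in the horizon $T$ and the inverse smoothness $1/\sigma$. If the learner is told only whether each prediction was correct, logarithmic regret remains statistically possible. We show that it is computationally out of reach. Assuming that Learning with Errors is hard, uniform exploration is optimal among polynomial-time algorithms: up to a factor $T^{\varepsilon}$, the best regret is $\sqrt{KT}/\gamma$ at margin $\gamma$, and $K\sqrt{dT}$ in dimension $d$. This rules out an efficient algorithm with a polynomial mistake bound for separable data, a question going back to Kakade, Shalev-Shwartz and Tewari (2008). Under a planted-hypergraph assumption, the regret is at least $T^{1/2-\varepsilon}$ even for i.i.d. contexts whose density is at most $1.01$ times the uniform density on the ball. Finally, we prove unconditionally that efficiently beating $\sqrt T$ by a constant factor at one polynomial horizon is equivalent to efficiently achieving polylogarithmic regret, and to efficiently learning intersections of $K-1$ halfspaces online.

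## 1 Introduction

A learner that receives independent examples can find a good linear classifier by linear programming. A learner that receives examples in an adversarial order can be forced to err in a constant fraction of rounds, even when the labels come from a threshold on the line. *Smoothed* online learning (Rakhlin et al., 2011; Haghtalab et al., 2021) removes this obstruction by requiring each context to have density at most $1/\sigma$ with respect to a base measure. The optimal regret then depends only logarithmically on $1/\sigma$, although the known general-purpose efficient algorithms depend on it polynomially (Block et al., 2022; Haghtalab et al., 2022).

Block and Simchowitz (2022) closed this gap for realizable linear classification with the uniform base measure. Their algorithm runs in polynomial time and has regret $\mathrm{poly}(K,d)\log(T/\sigma)$ for $K$ classes in $\mathbb R^d$. It needs to see the true label after a mistake, and their extension to contextual bandits has regret of order $\sqrt T$.

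Consider the simplest form of partial feedback, in which the learner is told only whether its prediction was correct. Here $\sqrt T$ regret is not statistically necessary, since a halving algorithm still has logarithmic regret. But the statement "this label is wrong" is not a convex constraint on the classifier, so cutting planes no longer apply. The same difficulty has been known for data separable with a margin since Kakade et al. (2008). Can an efficient learner attain the statistical rate under bandit feedback, perhaps with the help of smoothing? We show that, under cryptographic assumptions, it cannot.

**Contributions.** Our lower bounds hold for all polynomial-time learners, including randomized and improper ones. They use noiseless labels and i.i.d. contexts.

- Under Learning with Errors (LWE), we determine the optimal efficient regret in terms of $T$, $K$ and either the margin or the dimension (Theorem 6). Under an assumption on local pseudorandom generators, a constant number of classes suffices.
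- Under a planted-hypergraph assumption, the gap persists for every fixed $\sigma<1$ with the uniform base measure (Theorem 8).
- With no assumption, efficient regret is either polylogarithmic or essentially $\sqrt T$, according to whether intersections of halfspaces are efficiently learnable online (Theorem 9).

| Instances | Unbounded computation (known) | Efficient upper bound (known) | Efficient lower bound (this paper) |
|---|---|---|---|
| Margin $\gamma$ | $\tilde O(K/\gamma^2)$ | $O(\sqrt{KT}/\gamma)$ | $T^{-\varepsilon}\sqrt{KT}/\gamma$ |
| Dimension $d$, margin $1/\mathrm{poly}(T)$ | $\tilde O(K^2d)$ | $\tilde O(K\sqrt{dT})$ | $T^{-\varepsilon}K\sqrt{dT}$ |
| Constant $\sigma<1$ | $\mathrm{poly}(K,d)\log T$ | $\mathrm{poly}(K,d)\,\tilde O(\sqrt T)$ | $T^{1/2-\varepsilon}$ with $K,d\le T^\varepsilon$ |

**Smoothed Online Learning.** Recent work has removed the need to know the base measure (Block et al., 2024; Blanchard, 2025; Voitovych et al., 2026). The computational lower bounds of Block et al. (2022) and Haghtalab et al. (2022), like the transductive lower bound of Wu (2026), concern specially built classes accessed through an oracle. Ours concern linear classifiers and restrict only the learner's running time.

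**Bandit Multiclass Classification.** Kakade et al. (2008) introduced the Banditron, which makes $O(\sqrt{KT}/\gamma)$ mistakes on separable data. They also gave an inefficient algorithm with $\tilde O(K^2d)$ mistakes, and asked whether an efficient algorithm can have a mistake bound independent of $T$. Daniely and Helbertal (2013) obtained $\tilde O(K/\gamma^2)$ mistakes, again inefficiently. Efficient methods based on surrogate losses have $\sqrt T$ guarantees (Foster et al., 2018; van der Hoeven, 2020).

The closest work is that of Beygelzimer et al. (2019). They gave an efficient algorithm with
$$\min\big\{2^{\tilde O(K\log^2(1/\gamma))},\ 2^{\tilde O(\sqrt{1/\gamma}\,\log K)}\big\}$$
mistakes, leaving a polynomial bound open. They also proved that finding a consistent linear classifier is NP-hard, and a $\sqrt T$ lower bound for algorithms that ignore their unsuccessful rounds. Neither result applies to a general efficient learner.

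**Intersections of Halfspaces.** Learning intersections of halfspaces is hard in the batch setting under lattice assumptions (Klivans and Sherstov, 2009; Tiegel, 2024) and under local pseudorandom generators (Daniely and Vardi, 2021). Lemma 5 below repackages the constructions of Klivans–Sherstov and Daniely–Vardi. Those distributions are far from uniform, and Theorem 8 needs a new construction. Its cryptographic starting point is the hidden shrinking set of Applebaum et al. (2010).

**Apple Tasting.** The square-root tradeoff between exploring and missing rare examples is due to Helmbold et al. (2000), who also related learning from one-sided feedback to ordinary mistake bounds. Lemma 4 and Theorem 9 adapt these ideas to computationally bounded multiclass learners.

Section 2 sets up the problem. Section 3 presents two tools, which Section 4 uses to find the optimal efficient rates. Section 5 treats nearly uniform contexts, and Section 6 gives the unconditional characterization. Full proofs are in the appendices.

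## 2 Preliminaries

Let $\mu_d$ be the uniform probability measure on the unit ball $\mathcal B_1^d$.

**Definition 1.** A distribution $p$ on $\mathcal B_1^d$ is *$\sigma$-smooth* if $\mathrm dp/\mathrm d\mu_d\le 1/\sigma$.

Before play, the adversary fixes $W=(w_0,\dots,w_{K-1})\in(\mathbb R^d)^K$. In round $t$ it presents $x_t\in\mathcal B_1^d$, whose label is $y_t=\arg\max_i\langle w_i,x_t\rangle$, with ties going to the smallest index. The learner predicts $\hat y_t$ and observes only $\mathbb I\{\hat y_t=y_t\}$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb I\{\hat y_t\ne y_t\}.$$

The adversary is $\sigma$-smooth if the law of each $x_t$ given the past is $\sigma$-smooth. For example, adding noise uniform on a ball of radius $\rho$ gives $\sigma=\rho^d$. An instance has *margin* $\gamma$ if $\sum_i\|w_i\|^2\le1$ and $\langle w_{y_t}-w_i,x_t\rangle\ge\gamma$ for all $t$ and all $i\ne y_t$.

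A learner is given $T$, $K$, $d$ and $\sigma$ or $\gamma$. It is *efficient* if its running time is polynomial in $T$, $K$, $d$ and $\log(1/\sigma)$ or $\log(1/\gamma)$.

**Remark 1 (Precision).** An efficient learner reads polynomially many bits of each context. Our reductions sample from Gaussians, from Gaussians restricted to intervals, and from uniform measures on balls. The required bits can be generated in polynomial time to within total variation $2^{-T}$, and we ignore this error.

The following bounds follow from known methods. Appendix D gives the details.

**Proposition 2.** *On instances with margin $\gamma$, an efficient learner achieves*
$$\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{KT\min\{\gamma^{-2},\ Kd\log(Kd/\gamma)\}}.$$
*Against $\sigma$-smooth adversaries, with $\Lambda=K^3d\log(TKd/\sigma)$, an efficient learner achieves $\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{\Lambda T}$ and an inefficient one achieves $\mathbb E\,\mathrm{Reg}_T\lesssim\Lambda$.*

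Two distributions are *$(s,\eta)$-indistinguishable* if every circuit of size $s$ accepts them with probabilities differing by at most $\eta$. Two families indexed by $n$ are *indistinguishable* if they are $(n^C,o(1))$-indistinguishable for every constant $C$.

**Assumption 1 (LWE; Regev, 2009).** There are a modulus $2\le q\le\mathrm{poly}(n)$ and a distribution $\chi$ on the integers in $[-q/8,q/8]$ with the following property. For uniform $s\in\mathbb Z_q^n$, any polynomial number of samples $(a,\langle a,s\rangle+e \bmod q)$, with $a$ uniform and $e\sim\chi$, are indistinguishable from uniform samples.

For the other two assumptions, let $\mathcal H=(I_1,\dots,I_M)$ be a list of independent, uniformly random $c$-tuples of distinct elements of $[n]$, called edges. For a predicate $P:\{0,1\}^c\to\{0,1\}$ and a uniform seed $s\in\{0,1\}^n$, Goldreich's (2000) generator outputs $f_{\mathcal H}(s)=(P(s_{I_i}))_{i\le M}$.

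**Assumption 2 (Local generators).** For every $a>1$ there are $c$ and $P$ such that, with $M=\lceil n^a\rceil$, the pair $(\mathcal H,f_{\mathcal H}(s))$ is indistinguishable from $\mathcal H$ paired with a uniform string.

**Assumption 3 (Hidden shrinking sets).** There are $a>1$, $c$ and $P$ such that the following hold with $M=\lceil n^a\rceil$.

1. For every $C$, with probability $1-o(1)$ over $\mathcal H$, the string $f_{\mathcal H}(s)$ is $(n^C,n^{-C})$-indistinguishable from uniform.
2. Let $m,r=\Theta(\log n)$. Choose uniformly random sets $S\subset[M]$ and $V\subset[n]$ of sizes $m$ and $r$. Form $\mathcal H'$ by redrawing inside $V$ the edges indexed by $S$. Then $\mathcal H'$ is indistinguishable from $\mathcal H$.

Assumption 2 is that of Daniely and Vardi (2021), with vanishing advantage in place of constant advantage. Assumption 3 is a version of the pair of assumptions introduced by Applebaum et al. (2010), with polynomial stretch and an arbitrary constant ratio $m/r$. Bogdanov et al. (2023) give evidence for a closely related planted model. Assumption 3 is less studied than the other two, and we use it only for Theorem 8.

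**Notation.** We write $\lesssim$ for inequality up to universal constants, and $\tilde O$ hides logarithmic factors. We often use the fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$.

## 3 The Technical Workhorses

### 3.1 A Rare-Class Lemma

In all our hard instances, class $0$ occupies a polytope and every other class is rare. Given $v_1,\dots,v_J\in\mathbb R^k$, call $x$ *inside* if $\max_j\langle v_j,x\rangle<0$, and *outside* if $\max_j\langle v_j,x\rangle>0$.

**Definition 3.** A *$(T,C)$-hidden polytope* is a random tuple $(v_1,\dots,v_J,D_0,D_1)$, where $D_0$ and $D_1$ are distributions on $\mathbb R^k$, with the following properties. Draw the tuple, and then draw $T$ independent points from each of $D_0$ and $D_1$.

1. With probability at least $0.95$, all the points from $D_0$ are inside and all those from $D_1$ are outside.
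2. The $2T$ points are $(T^C,0.05)$-indistinguishable from $2T$ independent draws from a single, nonrandom distribution.

A polytope stops being hidden once the learner discovers *which* face each outside point violates. A bandit learner can discover this by guessing the right label. The next lemma shows that even the first such success is expensive.

**Lemma 4 (Rare-Class Lemma).** *For every $C_0$ there is a $C$ such that the following holds for $K\le T$. Take a $(T,C)$-hidden polytope with $J$ faces, a set $\mathcal U\subset\{1,\dots,K-1\}$, and an independent, uniformly random $J$-element subset $\Pi\subset\mathcal U$. Let $1\le R\le N\le T$ be integers with*
$$R^2\le\frac{N|\mathcal U|}{10J}.$$
*Draw $N$ contexts independently from $(1-R/N)D_0+(R/N)D_1$. Label them by any rule that gives inside points the label $0$ and outside points a label in $\Pi$. Then every bandit learner computed by a randomized circuit of size $T^{C_0}$ makes at least $R/4$ mistakes in expectation.*

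*Proof Sketch.* A learner that always predicts $0$ errs on about $R$ outside points. Since it cannot recognize these points, each nonzero prediction succeeds with probability about $(R/N)(J/|\mathcal U|)$ at most. Its first $R$ attempts therefore probably all fail. Until one succeeds, we can simulate the feedback without knowing the polytope. See Appendix A.1. ∎

### 3.2 Hiding a Polytope

Call a hidden polytope *$H$-integral* if the following always hold:

- the $v_j$ and all points in the supports of $D_0$ and $D_1$ are integer vectors of norm at most $H$;
- points of $D_0$ have $\langle v_j,x\rangle\le-1$ for every $j$;
- points of $D_1$ have $\langle v_j,x\rangle\ge1$ for one $j$, and $\langle v_j,x\rangle\le-1$ for the others.

**Lemma 5.** *Fix $\varepsilon>0$ and suppose that Assumption 1 or Assumption 2 holds. For every $C$ and all large $T$, there is a $T^\varepsilon$-integral, $(T,C)$-hidden polytope in $\mathbb R^k$ with $J$ faces, where $k+3\le T^\varepsilon$ and $J\le T^\varepsilon$. Under Assumption 2, $J$ depends only on $\varepsilon$.*

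The proof, in Appendix A.2, uses the fact that membership of a secret linear form in an interval is a quadratic inequality.

## 4 Optimal Rates for Efficient Learners

**Theorem 6.** *Suppose that Assumption 1 holds. Fix $\varepsilon\in(0,1)$ and an efficient learner. The following hold for all large $T$.*

*(a) If $K\ge T^\varepsilon$, $\gamma\le T^{-\varepsilon}$ and $K/\gamma^2\le T$, there is an i.i.d. instance with margin $\gamma$, in dimension at most $\gamma^{-2}$, on which*
$$\mathbb E\,\mathrm{Reg}_T\ge T^{-\varepsilon}\,\frac{\sqrt{KT}}{\gamma}.$$

*(b) If $K\ge T^\varepsilon$, $d\ge T^\varepsilon$ and $K^2d\le T$, there is an i.i.d. instance in dimension $d$ on which*
$$\mathbb E\,\mathrm{Reg}_T\ge T^{-\varepsilon}\,K\sqrt{dT}.$$
*This instance has margin $T^{-3}$. Its contexts are perturbed by noise uniform on a ball of radius $T^{-3}$, so it is $T^{-3d}$-smooth.*

*Under Assumption 2 in place of Assumption 1, the condition $K\ge T^\varepsilon$ can be replaced by $K\ge K_0$, where $K_0$ depends only on $\varepsilon$.*

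Both bounds match Proposition 2 in every parameter, up to $T^\varepsilon$ and logarithmic factors. The conditions $K/\gamma^2\le T$ and $K^2d\le T$ say only that the rates are at most $T$.

**Corollary 7.** *Under Assumption 1 or 2, and for any $c>0$, no efficient learner has expected regret $\mathrm{poly}(K,d,1/\gamma)\,T^{1/2-c}$ on all instances with margin $\gamma$. Likewise, none has expected regret $\mathrm{poly}(K,d,\log(1/\sigma))\,T^{1/2-c}$ against all $\sigma$-smooth adversaries.*

*Proof.* Take $K=1/\gamma=\lceil T^\varepsilon\rceil$ in (a), or $K=d=\lceil T^\varepsilon\rceil$ in (b). The regret is at least $\sqrt T$, which exceeds the proposed bound when $\varepsilon$ is small enough. ∎

*Proof Sketch of Theorem 6.* We pack $m$ independent hidden polytopes into one classifier and assign their faces to random labels. Each polytope is used in about $T/m$ rounds, and by Lemma 4 it costs about $\sqrt{KT/m}$ mistakes. The total is $\sqrt{mKT}$. Using orthogonal blocks of coordinates gives $m\approx\gamma^{-2}$. To reach $m\approx Kd$, we let about $K$ polytopes share each block, and use three extra coordinates to select the active one. See Appendix B. ∎

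## 5 Beyond Exponentially Small Smoothness

In Theorem 6, $\sigma$ is exponentially small in the dimension, as is usual for additive noise. This leaves open the possibility of regret $\mathrm{poly}(K,d,1/\sigma)\log T$. The next theorem rules that out as well.

**Theorem 8.** *Suppose that Assumption 3 holds. Fix $\sigma<1$, $\varepsilon\in(0,1/2)$ and an efficient learner. For all large $T$, there are $K,d\le T^\varepsilon$, a classifier $W$ and a $\sigma$-smooth distribution $p$ on $\mathcal B_1^d$ such that, with contexts drawn independently from $p$,*
$$\mathbb E\,\mathrm{Reg}_T\ge T^{1/2-\varepsilon}.$$

On these instances, regret $\mathrm{poly}(K,d)\log T$ is attainable by an efficient learner with full feedback, and also by an inefficient learner with bandit feedback.

*Proof Sketch.* We need a hidden polytope whose two distributions have density at most $T^{\varepsilon}$ relative to a Gaussian, yet fall on the wrong side with probability much smaller than $1/T$.

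Assumption 3 gives pseudorandom strings in which $m$ hidden coordinates take only $2^r$ values, with $r\ll m$. A leakage simulation argument lets us make the remaining coordinates exactly uniform. We stack $\log_2Q$ such strings, and let the resulting symbol in each coordinate select one of $Q$ intervals of equal Gaussian mass. Two random masks turn this one code into two nearly orthogonal codes, which define $D_0$ and $D_1$. Each word of the second code gives a face.

The density is at most $Q^m$, while the probability of falling on the wrong side is $e^{-\Omega(Qm)}$. Since $Q/\log Q\to\infty$, a large constant $Q$ meets both requirements. See Appendix C. ∎

We do not know whether the gap persists at $\sigma=1$.

## 6 Beyond Cryptographic Assumptions

Our lower bounds rest on the hardness of learning a polytope. We now show that this is the only source of hardness. Call $(x_t,z_t)\in\mathcal B_1^d\times\{0,1\}$ a *$\gamma$-polytope sequence with $J$ faces* if, for some unit vectors $v_1,\dots,v_J$, the value $\max_j\langle v_j,x_t\rangle$ is at most $-\gamma$ when $z_t=0$ and at least $\gamma$ when $z_t=1$.

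**Theorem 9.** *The following are equivalent, both for each fixed $K\ge3$ and when $K\ge3$ is part of the input.*

*(a) Some efficient bandit learner has $\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}(K,d,\log(T/\sigma))$ against all $\sigma$-smooth adversaries.*

*(b) For some polynomial $N=N(K,d,\log(1/\sigma))\ge400$, some efficient bandit learner has $\mathbb E\,\mathrm{Reg}_N\le\sqrt N/10$ against all $\sigma$-smooth adversaries.*

*(c) Some efficient binary learner with full feedback makes at most $\mathrm{poly}(K,d,\log(1/\gamma))$ expected mistakes on every $\gamma$-polytope sequence with $K-1$ faces.*

Thus an efficient learner with regret $\mathrm{poly}(K,d,\log(1/\sigma))\,T^{0.49}$ could be converted into one with polylogarithmic regret. The case $K=3$, which our lower bounds leave open, is exactly the problem of learning an intersection of two halfspaces online.

*Proof Sketch.* A learner as in (b) must explore on outside points with noticeable probability, and it cannot explore often. Its exploration probability is therefore a classifier for the polytope, and training it only on this classifier's mistakes gives (c). To go from (c) to (a), we learn each class separately, using the one-versus-rest reduction analyzed by Beygelzimer et al. (2019). See Appendix D. ∎

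## Appendix A. Technical Workhorses

### A.1 Proof of Lemma 4

Fix contexts $x_1,\dots,x_N$, bits $z_1,\dots,z_N$, an integer $R$ and the learner's random coins. In the *fictitious run*, the learner is told that it is correct exactly when $\hat y_t=0$ and $z_t=0$. The *probes* are the first $R$ rounds in which this run predicts a nonzero label, or all such rounds if there are fewer than $R$.

**Claim 10.** *Suppose that $y_t=0$ exactly when $z_t=0$, that $\sum_tz_t\ge R$, and that no probe has $\hat y_t=y_t$. Then the true run, with the same coins, makes at least $R$ mistakes.*

*Proof.* The true and fictitious feedback differ only when $\hat y_t=y_t\ne0$. If there are $R$ probes, the two runs therefore agree through the last probe, and every probe is a mistake. If there are fewer, the runs agree throughout and no nonzero prediction is correct. Then every round with $z_t=1$ is a mistake. ∎

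To prove the lemma, let $x_t^0\sim D_0$ and $x_t^1\sim D_1$ be the samples of Definition 3. Let the $z_t$ be independent bits with mean $R/N$, and set $x_t=x_t^{z_t}$. These contexts have the required law. Define
$$\mathcal E=\{\text{some probe }t\text{ has }z_t=1\text{ and }\hat y_t\in\Pi\}.$$
Given only the samples, a randomized circuit can draw $z$ and $\Pi$, perform the fictitious run, and decide whether $\mathcal E$ occurs. Its size is at most $T^C$ if $C$ is large enough.

Suppose that the samples are replaced by independent draws from a single distribution. Then the contexts are independent of $z$. The prediction $\hat y_t$, and whether $t$ is a probe, depend only on the contexts, the coins and $z_1,\dots,z_{t-1}$. They are therefore independent of $(z_t,\Pi)$, and
$$\mathbb P(\mathcal E)\le\sum_{t=1}^N\mathbb P(t\text{ is a probe})\cdot\frac RN\cdot\frac J{|\mathcal U|}\le\frac{R^2J}{N|\mathcal U|}\le0.1.$$
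By property 2 of Definition 3, $\mathbb P(\mathcal E)\le0.15$ for the actual samples.

With probability at least $1/2$ we have $\sum_tz_t\ge R$. With probability at least $0.95$ we have $y_t=0$ whenever $z_t=0$, and $y_t\in\Pi$ whenever $z_t=1$. If both events occur and $\mathcal E$ does not, Claim 10 applies. The learner thus makes at least $R$ mistakes with probability at least $0.5-0.05-0.15>1/4$. ∎

### A.2 Proof of Lemma 5

Both constructions use the same lifting. Let $u$ be an integer vector with first coordinate $1$, and let $\ell$ be a linear form with integer coefficients. Let $[\alpha_j,\beta_j]$, for $j\le J$, be disjoint intervals with integer endpoints. There is an integer vector $v_j$ with
$$\langle v_j,u\otimes u\rangle=(2\ell(u)-2\alpha_j+1)(2\beta_j+1-2\ell(u)).$$
This is an odd integer, and it is positive exactly when $\ell(u)\in[\alpha_j,\beta_j]$. So it suffices to give two distributions of $u$ that satisfy property 2, such that $\ell(u)$ lies in none of the intervals under the first and in one of them under the second.

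*From Assumption 1.* Represent residues by $0,\dots,q-1$. Let $u=(1,a,b)$ and $\ell(u)=\langle a,s\rangle-b$, computed over the integers. For $D_1$, take $b=\langle a,s\rangle+e\bmod q$. For $D_0$, also add $\lfloor q/2\rfloor$ modulo $q$. Use the intervals of radius $\lfloor q/8\rfloor$ around $jq$, for $-1\le j\le nq$.

Under $D_1$, $\ell(u)$ lies in one of these intervals. Under $D_0$ it lies in none, because $\lfloor q/2\rfloor-q/8>q/8$. Shifting $b$ preserves the uniform distribution, so the $2T$ samples are indistinguishable from uniform ones whenever $T\le\mathrm{poly}(n)$. The dimension, the norms and $J$ are bounded by a fixed polynomial in $n$. Take $n$ to be a small enough power of $T$.

*From Assumption 2.* Let $n=\lfloor T^{\varepsilon/3}\rfloor$, choose a constant $a>1$ with $n^a\ge8T$, and take the corresponding $c$ and $P$. Encode an edge $I=(i_1,\dots,i_c)$ as $u=(1,e_{i_1},\dots,e_{i_c})\in\mathbb Z^{1+cn}$. The form $\ell(u)=\sum_l2^{l-1}s_{i_l}$ determines $s_I$. Use a one-point interval for each element of $P^{-1}(1)$, so that $J\le2^c$.

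Let $D_z$ come from a uniform edge conditioned on $P(s_I)=z$. To make this well defined, we condition $s$ on having at least $c$ zeros and $c$ ones, an event of probability $1-o(1)$. The dimension is $O(n^2)$ and the norms are $O(n)$.

Given a hypergraph and a string labelling its edges, keep the first $T$ edges with each label. If the string is uniform, this succeeds with probability $1-o(1)$ and yields independent uniform edges. By Assumption 2, it also succeeds with probability $1-o(1)$ for the string $f_{\mathcal H}(s)$. In that case, given $s$ and the string, the kept edges are independent draws from $D_0$ and $D_1$. Property 2 now follows from Assumption 2. ∎

## Appendix B. Proofs from Section 4

**Proposition 11.** *Fix an efficient learner, and let $C$ be a large enough constant. Take an $H$-integral, $(T,C)$-hidden polytope in $\mathbb R^k$ with $J$ faces, where $1\le H\le T$. Let $B,G\ge1$ be integers such that*
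$$K\ge5J,\qquad2GJ\le K-1,\qquad BGK\le T,\qquad B(k+3)\le d\le T.$$
*Put $\gamma_0=(200\sqrt{BJ}\,H^3G^5)^{-1}$. For each $0\le\rho\le\gamma_0$, there is an i.i.d. instance in dimension $d$, with margin $\gamma_0$ and uniform additive noise of radius $\rho$, on which*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{102}\sqrt{\frac{BGKT}J}.$$

*Proof.* We construct a random instance. The claim then follows by averaging.

**The contexts.** For each $(b,g)\in[B]\times[G]$, draw an independent copy $(v^{b,g}_1,\dots,v^{b,g}_J,D_0^{b,g},D_1^{b,g})$ of the polytope. Set
$$N=\Big\lfloor\frac T{BG}\Big\rfloor,\qquad R=\Big\lfloor\sqrt{\frac{NK}{20J}}\Big\rfloor.$$
Since $N\ge K\ge5J$, we have $1\le R\le N$.

Divide the first $B(k+3)$ coordinates into $B$ equal blocks. To draw a context, choose $(b,g)$ uniformly and draw $x\sim(1-R/N)D_0^{b,g}+(R/N)D_1^{b,g}$. Put $(x,1,g,g^2)$ in block $b$ and zeros elsewhere. We rescale and add noise below.

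**The classifier.** For each $b$, draw an independent uniform injection $\pi_b:[G]\times[J]\to\{1,\dots,K-1\}$. Let $A=H^2+1$. The weights in block $b$ are:

- $(0,\tfrac12,0,0)$ for class $0$;
- $(v_j^{b,h},-Ah^2,2Ah,-A)$ for class $\pi_b(h,j)$;
- zero for every other class.

On a context of type $(b,g)$, class $0$ has score $1/2$. Class $\pi_b(h,j)$ has score $\langle v_j^{b,h},x\rangle-A(g-h)^2$, which is at most $-1$ if $h\ne g$. So the label is $0$ if $x$ comes from $D_0^{b,g}$, and it is $\pi_b(g,j)$ if $x$ violates face $j$. The winning score exceeds all others by at least $1/2$.

Since $A\le2H^2$, we have $\sum_i\|w_i\|^2\le26BJH^4G^5$. Every context has norm at most $2HG^2$. Normalize $W$ and divide the contexts by $4HG^2$. The contexts now have norm at most $1/2$, and the margin is at least $4\gamma_0$. Adding noise of radius $\rho$ changes each difference of scores by at most $\sqrt2\gamma_0$. This preserves the labels, keeps the contexts in the unit ball, and leaves margin $\gamma_0$.

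**The regret.** Fix $(b,g)$. With probability at least $1/2$, at least $N$ rounds have this type. Condition on a sequence of types for which this holds. Condition also on all the noise vectors, the other copies of the polytope, the contexts of the other types, and all values of the injections except $\pi_b(g,\cdot)$.

The labels in rounds of other types are now fixed. The set $\Pi=\pi_b(g,[J])$ is uniform among the $J$-element subsets of the set $\mathcal U$ of nonzero labels not otherwise used in block $b$, and
$$|\mathcal U|=K-1-(G-1)J\ge K/2.$$
Hard-wire the conditioned data into the learner. Its behavior on the first $N$ rounds of type $(b,g)$ is then that of a polynomial-size bandit learner in the setting of Lemma 4, and $R^2\le N|\mathcal U|/(10J)$. It therefore makes at least $R/4$ expected mistakes on those rounds. Summing over types gives
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{BGR}8\ge\frac{BG}{16}\sqrt{\frac{TK}{40\,JBG}}\ge\frac1{102}\sqrt{\frac{BGKT}J}.\qquad∎$$

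**Proof of Theorem 6.** Apply Lemma 5 with $\varepsilon/10$, so that $J$ and $k+3$ are at most $H=T^{\varepsilon/10}$. For large $T$ we have $K\ge5J$. Under Assumption 2, this holds with $K_0=5J$.

For (a), take $G=1$, $\rho=0$ and $B=\lfloor(40000\,JH^6\gamma^2)^{-1}\rfloor$. Since $\gamma^{-2}\ge T^{2\varepsilon}$, we have $B\ge1$. Also $\gamma_0\ge\gamma$, $BK\le K/\gamma^2\le T$, and $d=B(k+3)\le\gamma^{-2}$. Proposition 11 gives
$$\mathbb E\,\mathrm{Reg}_T\gtrsim\frac{\sqrt{KT}}{\gamma JH^3}\ge T^{-0.4\varepsilon}\,\frac{\sqrt{KT}}\gamma.$$

For (b), take $B=\lfloor d/(k+3)\rfloor$ and $G=\lfloor(K-1)/(2J)\rfloor$. Then $BGK\le K^2d\le T$. Moreover $\sqrt B\,G^5\le(K^2d)^{5/2}\le T^{5/2}$, so $\gamma_0\ge T^{-3}$ for large $T$. With $\rho=T^{-3}$, Proposition 11 gives
$$\mathbb E\,\mathrm{Reg}_T\gtrsim\frac{K\sqrt{dT}}{J\sqrt{k+3}}\ge T^{-0.15\varepsilon}K\sqrt{dT}.$$
In both cases the remaining power of $T$ absorbs the constant. ∎

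## Appendix C. Proofs from Section 5

### C.1 A Dense Pseudorandom Code

We use the following leakage simulation theorem.

**Theorem 12** (Jetchev and Pietrzak, 2014; Chen et al., 2018). *Let $(X,Z)$ be jointly distributed bit strings with $Z\in\{0,1\}^r$. For every size $s$ at least the length of $(X,Z)$ and every $\eta>0$, there is a randomized circuit $h$ of size $\mathrm{poly}(s,2^r,1/\eta)$ such that $(X,Z)$ and $(X,h(X))$ are $(s,\eta)$-indistinguishable.*

**Lemma 13.** *Suppose that Assumption 3 holds. Let $m,r=\Theta(\log n)$ and fix $C$. There is a random triple $(S,\mathcal C,\nu)$ with the following properties.*

1. *$S\subset[M]$ has size $m$, and $\mathcal C\subset\{0,1\}^S$ has size at most $2^r$.*
2. *$\nu$ is a distribution on $\{b\in\{0,1\}^M:b_S\in\mathcal C\}$, with density at most $2^m$ relative to the uniform distribution on $\{0,1\}^M$.*
3. *If we draw the triple and then $n^C$ independent samples from $\nu$, the samples are $(n^C,o(1))$-indistinguishable from uniform strings.*

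*Proof.* Draw $\mathcal H,\mathcal H',S,V$ as in Assumption 3, and let $\nu_0$ be the law of $f_{\mathcal H'}(s)$. The coordinates in $S$ are a function $F(s_V)$ of $r$ seed bits. Let $\mathcal C$ be the range of $F$. By part 2 of the assumption, polynomially many samples from $\nu_0$ are indistinguishable from samples of $f_{\mathcal H}(s)$. By part 1 and a hybrid argument, these are indistinguishable from uniform strings. So $\nu_0$ has all the required properties except the density bound.

Fix $\mathcal H,\mathcal H',S,V$, and let $X$ consist of the coordinates of $f_{\mathcal H'}(s)$ outside $S$. Apply Theorem 12 to $(X,s_V)$. Since $2^r\le\mathrm{poly}(n)$, we obtain a polynomial-size $h$ such that $\nu_0$ is $(n^C,n^{-C-1})$-indistinguishable from the law of $(X,F(h(X)))$. Define $\nu$ to be the law of $(U,F(h(U)))$, where $U$ is uniform on $\{0,1\}^{[M]\setminus S}$. Every string has $\nu$-probability at most $2^{m-M}$, which gives property 2.

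The string $X$ is also a substring of $f_{\mathcal H}(s)$. By part 1 of the assumption, with probability $1-o(1)$ over $\mathcal H$, replacing $X$ by $U$ costs a further advantage of at most $n^{-C-1}$. On this event, $\nu$ and $\nu_0$ are $(n^C,2n^{-C-1})$-indistinguishable. A hybrid argument, hard-wiring the other samples, bounds the advantage for $n^C$ samples by $2/n$. This proves property 3. ∎

### C.2 A Nearly Gaussian Hidden Polytope

Let $Z$ be a standard Gaussian variable, and let $Q=2^\beta\ge128$ be a constant. Partition $\mathbb R$ into $Q$ intervals $E_\alpha$ of equal Gaussian mass, indexed by symbols $\alpha\in\{0,1\}^\beta$. Each interval lies on one side of zero. Let $u_\alpha\in\{\pm1\}$ be its sign, and let $c_\alpha=\mathbb E[Z\mid Z\in E_\alpha]$. Then
$$\sum_\alpha u_\alpha=0,\qquad\frac1Q\sum_\alpha|c_\alpha|=\mathbb E|Z|\in(0.79,\,0.8).\tag{C.1}$$

**Lemma 14.** *Let $\alpha_1,\dots,\alpha_m$ be a word in which each symbol occurs at most $1.05\,m/Q$ times. Let $g_1,\dots,g_m$ be independent, with $g_i$ distributed as $Z$ conditioned on $E_{\alpha_i}$. Then*
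$$\mathbb P\Big(\sum_i|g_i-c_{\alpha_i}|>m/5\Big)\le e^{-Qm/1700}.$$

*Proof.* The bounded intervals cover $[-\theta,\theta]$, where $\mathbb P(Z>\theta)=1/Q$ and hence $\theta\le\sqrt{2\ln Q}$. The coordinates in these intervals contribute at most $(1.05\,m/Q)\cdot2\theta\le m/10$.

There are $m'\le2.1\,m/Q$ other coordinates. For each of them, log-concavity of the Gaussian tail shows that $|g_i|-\theta$ is stochastically dominated by $|Z|$. In particular $|c_{\alpha_i}|-\theta\le1$, so $|g_i-c_{\alpha_i}|$ is stochastically dominated by $|Z|+1$.

A sum of $m'$ independent copies of $|Z|+1$ has mean at most $2m'\le m/20$, and it is a $\sqrt{m'}$-Lipschitz function of a Gaussian vector. By Gaussian concentration, it exceeds $m/10$ with probability at most $\exp(-(m/20)^2/(2m'))\le e^{-Qm/1700}$. ∎

Now fix $\varepsilon$, and choose $Q$ so large that $3400\ln Q/Q<\varepsilon/2$. With $a$ as in Assumption 3, put
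$$n=\lfloor T^{\varepsilon/(2a)}\rfloor,\qquad m=\Big\lceil\frac{3400\ln T}Q\Big\rceil,\qquad r=\Big\lfloor\frac m{2400\,\beta Q^2}\Big\rfloor.$$
Then $m,r=\Theta(\log n)$. For large $T$, we also have $Q^r\le Q^m\le T^{\varepsilon/2}$ and $M+2\le T^\varepsilon$.

**Proposition 15.** *Suppose that Assumption 3 holds. For every $C$ and all large $T$, there is a $(T,C)$-hidden polytope on points $(g,g')\in\mathbb R^M\times\mathbb R$, with $J=Q^r$ faces, that has the following form.*

*Under both $D_0$ and $D_1$, the vector $g$ has density at most $Q^m$ relative to the standard Gaussian, and $g'$ is an independent Gaussian conditioned on $[1,2]$. Each face is a linear form $\sum_{i\in S}\pm g_i-mg'/4$, where $|S|=m$.*

*Proof.* Take $(S,\mathcal C,\nu)$ from Lemma 13 with a large enough constant. Draw two independent uniform masks $\xi^0,\xi^1\in(\{0,1\}^\beta)^M$. To draw $g$ under $D_z$, take independent $b^1,\dots,b^\beta\sim\nu$ and set
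$$\alpha_i=(b_i^1,\dots,b_i^\beta)\oplus\xi_i^z.$$
Then draw the $g_i$ independently from the Gaussian conditioned on $E_{\alpha_i}$.

If the strings $b^l$ were uniform, this procedure would return a standard Gaussian vector, whatever the masks. Lemma 13 therefore gives both the density bound $(2^m)^\beta=Q^m$ and property 2 of Definition 3.

Under $D_z$, the word $\alpha_S$ lies in the set $\mathcal A_z=\mathcal C^\beta\oplus\xi^z_S$, which has at most $Q^r$ elements. For each word $\omega\in\mathcal A_1$, define a face
$$v_\omega(g,g')=\sum_{i\in S}u_{\omega_i}g_i-\frac m4g'.$$
Repeat faces if necessary so that there are exactly $Q^r$. It remains to check property 1.

Fix two elements of $\mathcal C^\beta$, and mask the first with $\xi^1$ and the second with $\xi^0$. The resulting $m$ pairs of symbols are independent and uniform. By the Chernoff bound, a given pair of symbols occurs $(1\pm0.05)\,m/Q^2$ times, except with probability $2e^{-m/(1200Q^2)}$. By a union bound, this holds for all pairs of symbols and all $(\omega,\omega')\in\mathcal A_1\times\mathcal A_0$, except with probability
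$$2Q^2\cdot2^{2\beta r}\,e^{-m/(1200Q^2)}=o(1).$$
Condition on this event. In particular, each symbol occurs $(1\pm0.05)\,m/Q$ times in every word of $\mathcal A_0\cup\mathcal A_1$. By (C.1), for $\omega\in\mathcal A_1$ and $\omega'\in\mathcal A_0$,
$$\sum_{i\in S}u_{\omega_i}c_{\omega_i}\ge0.95\cdot0.79\,m\ge0.75\,m,\qquad\sum_{i\in S}u_{\omega_i}c_{\omega'_i}\le0.05\cdot0.8\,m=0.04\,m.$$

By Lemma 14, a sample satisfies $\sum_{i\in S}|g_i-c_{\alpha_i}|\le m/5$, except with probability $T^{-2}$. Suppose that it does.

- If it comes from $D_0$, every face has value at most $(0.04+0.2-0.25)\,m<0$.
- If it comes from $D_1$, the face $v_{\alpha_S}$ has value at least $(0.75-0.2-0.5)\,m>0$.

A union bound over the $2T$ samples gives property 1 with probability $1-o(1)$. ∎

### C.3 Proof of Theorem 8

We place the polytope of Proposition 15 in a thin slab and fill almost all the remaining space with two easy classes. We first work with the standard Gaussian measure on points $(g,g',g'')\in\mathbb R^M\times\mathbb R\times\mathbb R$, so that $d=M+2$. Put $\zeta=(\ln T)^{-3}$.

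There are $K=J+3\le T^\varepsilon$ classes. Class $0$ has score $0$. Classes $1,\dots,J$ have the scores $v_\omega$. The last two classes have scores $\pm g''/\zeta-2g'$. Define two regions:
$$\mathcal X_{\rm hard}=\{g'\in[1,2],\ |g''|\le\zeta\},\qquad\mathcal X_{\rm easy}=\{|g''|\ge1-\sigma,\ \|(g,g',g'')\|_\infty\le\ln T\}.$$
For large $T$ they are disjoint, and $\mathcal X_{\rm easy}$ has Gaussian mass at least $1-0.8(1-\sigma)-o(1)\ge\sigma$.

On $\mathcal X_{\rm hard}$, the last two classes have negative scores and never win. On $\mathcal X_{\rm easy}$, one of them has score at least $(1-\sigma)\ln^3T-2\ln T$, while every $v_\omega$ is at most $2m\ln T=O(\ln^2T)$. So the sign of $g''$ determines the label there.

Set
$$\kappa=Q^{-m}\,\mathbb P(1\le Z\le2)\,\mathbb P(|Z|\le\zeta),\qquad N=\lfloor\kappa T\rfloor,\qquad R=\lfloor\sqrt{N/10}\rfloor.$$
Each round is *hard* with probability $\kappa$ and *easy* otherwise. In a hard round, draw $(g,g')\sim(1-R/N)D_0+(R/N)D_1$, and independently draw $g''$ from the Gaussian conditioned on $[-\zeta,\zeta]$. In an easy round, draw from the Gaussian conditioned on $\mathcal X_{\rm easy}$. Relative to the Gaussian, the resulting density is at most $1$ on $\mathcal X_{\rm hard}$, at most $1/\sigma$ on $\mathcal X_{\rm easy}$, and zero elsewhere.

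Finally, rescale the point so that its norm is an independent draw from the law of $\|x\|$ under $\mu_d$. This preserves the labels and maps the standard Gaussian to $\mu_d$. The law $p$ of the rescaled point is therefore $\sigma$-smooth.

With probability at least $1/2$, there are at least $N$ hard rounds. Condition on such a set of hard rounds, on the contexts in easy rounds, and on all the radii and values of $g''$. These data, and the labels in easy rounds, are independent of the polytope, so we can hard-wire them into the learner. Lemma 4, with $\mathcal U=\Pi=\{1,\dots,J\}$, applies to the first $N$ hard rounds. Since $\kappa\gtrsim T^{-\varepsilon/2}(\ln T)^{-3}$,
$$\mathbb E\,\mathrm{Reg}_T\ge R/8\ge T^{1/2-\varepsilon}$$
for large $T$. Averaging over the polytope yields a fixed instance. ∎

## Appendix D. Proofs from Sections 2 and 6

Smoothness provides a margin between every pair of classes. For $w_i\ne w_j$, let $v_{ij}=(w_j-w_i)/\|w_j-w_i\|$. For every unit vector $v$, we have $\mu_d(|\langle v,x\rangle|\le\gamma)\le2\gamma\sqrt d$. By a union bound, against a $\sigma$-smooth adversary, with probability at least $1-1/T$,
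$$|\langle v_{ij},x_t\rangle|\ge\gamma_\sigma:=\frac{\sigma}{T^2K^2\sqrt d}\qquad\text{for all such }i,j\text{ and all }t\le T.\tag{D.1}$$

### D.1 Proof of Theorem 9

Statement (a) implies (b) by taking $N$ to be a large enough polynomial.

**(b) implies (c).** Put $\sigma=(\gamma/4)^d$, take the bandit learner with horizon $N$, and let $R=\lfloor\sqrt N/5\rfloor\ge0.15\sqrt N$. To *present* a point $x$ to this learner means to give it $x/2$ plus fresh noise uniform on the ball of radius $\gamma/4$. This context is $\sigma$-smooth. Under the classifier $w_0=0$, $w_j=v_j$, its label is $0$ exactly when the binary label of $x$ is $0$.

The binary learner keeps a list $L$ of the labelled points on which it has erred. Consider the fictitious run of Appendix A.1 in which we present the points of $L$ and then $x$. Let $q(L,x)$ be the probability that the last round is a probe. This does not depend on the label of $x$. The binary learner estimates $q(L,x)$ to within $1/(32R)$ by repeated simulation, and predicts $1$ exactly when the estimate is at least $3/(32R)$. With $O(R^2\log(2T))$ simulations per round, all estimates are accurate with probability at least $1-1/T$. If the list ever reaches length $N$, the learner predicts arbitrarily from then on.

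Suppose that all estimates are accurate. When it was added, each entry with label $0$ had $q\ge1/(16R)$, and each entry with label $1$ had $q\le1/(8R)$. The sum of these values over the list is the expected number of probes, which is at most $R$. So at most $16R^2$ entries have label $0$.

Suppose that the list acquires an $R$th entry with label $1$. At that moment its length is at most $16R^2+R<N$. Regard this list as fixed. Present it to a fresh copy of the bandit learner, followed by uniform contexts until round $N$. This is a realizable, $\sigma$-smooth adversary.

With probability at least $7/8$, none of the $R$ entries with label $1$ is a probe. Claim 10, applied to the rounds of the list, then gives at least $R$ mistakes. Hence $\mathbb E\,\mathrm{Reg}_N\ge7R/8>\sqrt N/10$, contradicting (b).

The list therefore stays shorter than $N$ when the estimates are accurate. The binary learner makes at most $N+1$ mistakes in expectation.

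**(c) implies (a).** Let $\Lambda$ be the mistake bound in (c) at margin $\gamma_\sigma$. We first modify the binary learner so that we may choose which of its mistakes to report to it. Keep a list of the reported mistakes. On a query $x$, estimate to within $1/6$ the probability that the original learner predicts $1$ on $x$ after processing the list. Predict $1$ exactly when the estimate is at least $1/2$.

If the estimates are accurate, the original learner, run on the list, errs on each entry with probability at least $1/3$. So a list that is a $\gamma_\sigma$-polytope sequence has length at most $3\Lambda$. We use enough simulations that all estimates below are accurate with probability at least $1-1/T$.

The bandit learner predicts $0$ until its first mistake. If a mistake occurs, the $w_i$ are not all equal. On the event (D.1), the labels $\mathbb I\{y_t\ne i\}$ then form, for each $i$, a $\gamma_\sigma$-polytope sequence with $K-1$ faces. Indeed, the faces are the $v_{ij}$, repeated if necessary. The exception is a class whose weight equals that of an earlier class. Such a class is empty, and we use the faces $\pm v_{ij}$ for any one $j$ with $w_j\ne w_i$.

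After the first mistake, run one modified binary learner for each class.

- If some learner claims $x_t$ for its class, predict that class. If the prediction is wrong, report the mistake to that learner.
- If no learner claims $x_t$, predict a uniformly random class. If the prediction is right, report the mistake to that class's learner.

In every round, the conditional probability of a bandit mistake is at most $K$ times that of a report. There are at most $3K\Lambda$ reports, except on an event of probability $2/T$. Hence
$$\mathbb E\,\mathrm{Reg}_T\le1+K(3K\Lambda+2),\tag{D.2}$$
which is $\mathrm{poly}(K,d,\log(T/\sigma))$. ∎

### D.2 Proof of Proposition 2

Take a full-feedback learner that updates only on its mistakes and makes at most $\Lambda'$ updates in expectation. In each round, predict a uniform label with probability $\eta$, and otherwise follow this learner. Update it whenever a random prediction reveals that it was wrong and identifies the true label. Each of its errors causes an update with probability $\eta/K$, so
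$$\mathbb E\,\mathrm{Reg}_T\le\eta T+K\Lambda'/\eta.$$
Optimizing $\eta$, and using $\mathrm{Reg}_T\le T$, gives $\mathbb E\,\mathrm{Reg}_T\le2\sqrt{K\Lambda'T}$.

At margin $\gamma$, the multiclass Perceptron has $\Lambda'\lesssim\gamma^{-2}$. Cutting planes in $\mathbb R^{Kd}$ give $\Lambda'\lesssim Kd\log(Kd/\gamma)$ (Maass and Turán, 1994).

Against a smooth adversary, use the pairwise reduction of Block and Simchowitz (2022). It charges each multiclass update to a mistake of one of $\binom K2$ binary cutting-plane learners. By (D.1), this gives $\Lambda'\lesssim K^2d\log(TKd/\sigma)$.

For the inefficient bound, halving over $(K-1)$-tuples from a $\gamma/2$-net of the sphere makes at most $Kd\log_2(5/\gamma)$ mistakes on a $\gamma$-polytope sequence. Substituting this into (D.2) with $\gamma=\gamma_\sigma$ proves the bound for $K\ge3$. For $K=2$, bandit feedback reveals the label, and the full-feedback bound applies. ∎
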